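\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newproof{proof}{Proof}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\sub}[1]{G_{\downarrow #1}}

\begin{document}
\begin{frontmatter}

\title{Exact Semantics of Probabilistic Argumentation on Random Graphs: A Sharp Threshold and Average-Case Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probability that a set of arguments $E$ is a complete, preferred or grounded extension is $\#P$-hard to compute in the worst case. Liao, Xu and Huang observed in experiments that their exact algorithm speeds up when the attacks become denser or $E$ becomes larger. We study how far this effect goes on random instances. There are $n$ arguments, $E$ is a conflict-free set of size $k$, the other attacks occur independently with probability $q$, and the arguments carry independent random probabilities. Let $m=(n-k)(1-q)^{2k}$ and $\lambda=mq$, and fix $\eps>0$.
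First, if $\lambda\le1-\eps$, the exact probability under complete and preferred semantics is computable in average polynomial time. If $\lambda\ge1+\eps$ and $q\le n^{-\eps}$, it is hard: unless $P^{\#P}=BPP$, no polynomial-time algorithm is correct on even an $n^{-c}$ fraction of the instances, for any integer $c\ge1$, provided that the probabilities have at least $(4c+4)\log_2n$ bits. Grounded semantics has the same threshold when $kq\le1/3$.
Second, the semantics separate on dense graphs. For constant $q$, complete and grounded semantics take quasi-polynomial time on almost all instances, whereas preferred semantics is hard in the same sense whenever $m\ge n^\eps$. Finally, if $k/n$ is bounded below by a constant greater than $1/(1+2e)$, complete and preferred semantics are easy at every density. This constant is optimal, and the statement fails for grounded semantics.
\end{abstract}

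\end{frontmatter}

\section{Introduction}

An argument graph records which arguments attack which, and a semantics selects the sets of arguments, called extensions, that can be accepted together \cite{Dung}. In a \emph{probabilistic argument graph} (PrAG), each argument appears independently with a given probability \cite{Li,Hunter}. The basic quantity is then the probability $p(E^\sigma)$ that a set $E$ is an extension, under a semantics $\sigma$, of the subgraph that appears. It has a product formula under admissible and stable semantics. Under complete, preferred and grounded semantics, computing it is $FP^{\#P}$-complete \cite{FFP}.

Liao, Xu and Huang \cite{LXH} asked how $p(E^\sigma)$ can be computed efficiently without simulation. They characterized the subgraphs having the extension $E$. Under complete and preferred semantics, this confines the exponential work to the \emph{remaining arguments}, those outside $E$ that neither attack $E$ nor are attacked by it. On random PrAGs with up to 25 arguments, their algorithm for preferred semantics became faster as the density or the size of $E$ grew. Worst-case complexity does not say whether this reflects a property of the problem itself.

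\begin{description}
\item[Intuitive question] For which densities and which sizes of $E$ can $p(E^\sigma)$ be computed exactly and efficiently on typical PrAGs?
\end{description}

An answer has two parts.

\begin{description}
\item[Research problem 1] When do the subgraphs with extension $E$ in a random PrAG have a short description that can be found quickly?
\item[Research problem 2] In the other cases, does every efficient algorithm fail on typical instances, assuming only that $\#P$ is hard in the worst case?
\end{description}

Let there be $n$ arguments, let $|E|=k$, and let $q$ be the probability of an attack. Put
\[
m=(n-k)(1-q)^{2k},\qquad \lambda=mq .
\]
Thus $m$ is the expected number of remaining arguments, and $\lambda$ is approximately the number of them that attack a given one. Table~\ref{tab} summarizes our classification. \emph{Easy} means average polynomial time. \emph{Hard} means that exact answers on an inverse polynomial fraction of the instances would give $P^{\#P}=BPP$, when the probabilities of the arguments are random numbers with sufficiently many bits. Logarithmically many suffice (Definition~\ref{def:hard}).

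\begin{table}[ht]
\centering\small
\renewcommand\arraystretch{1.3}
\begin{tabular}{llll}
\hline
Semantics & Easy & Time $2^{n^{o(1)}}$ & Hard if $\lambda\ge1+\eps$ and\\
\hline
complete & $\lambda\le1-\eps$ & $q\ge n^{-o(1)}$ & $q\le n^{-\eps}$\\
preferred & $\lambda\le1-\eps$ & $m\le n^{o(1)}$ & $m\ge n^{\eps}$, $q\le1-\eps$\\
grounded, $kq\le1/3$ & $\lambda\le1-\eps$ & $q\ge n^{-o(1)}$ & $q\le n^{-\eps}$\\
\hline
\end{tabular}
\caption{Exact computation of $p(E^\sigma)$ on random PrAGs, for any fixed $\eps>0$. The subexponential bounds hold with probability $1-n^{-\omega(1)}$.}\label{tab}
\end{table}

If $\lambda$ and $q$ stay away from $1$, every sequence of parameters has a subsequence satisfying one of the three conditions in each row. We also prove that grounded semantics is hard for all $k\le n/2$ when $n^{-1/2+\eps}\le q\le n^{-\eps}$. So the semantics respond differently to the two effects observed in \cite{LXH}:
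\begin{itemize}
\item Under complete semantics, both a constant $q$ and a large $E$ (say $k=\lfloor n/2\rfloor$) help.
\item Under preferred semantics, a large $E$ helps, but for bounded $k$ the problem is hard at every constant $q$.
\item Under grounded semantics, a constant $q$ helps, but the problem can be hard for $k=\lfloor n/2\rfloor$, with no remaining arguments at all.
\end{itemize}

Section 2 fixes the notation and the random model. Section 3 treats the first research problem. Sections 4 and 5 treat the second, by locating a hard counting problem inside a random graph and deriving average-case hardness from it. Section 6 assembles the main theorems. Section 7 discusses related work, and Section 8 concludes.

\section{Preliminaries}

\subsection{Classical abstract argumentation}

An argument graph is a finite digraph $G=(A,R)$ whose arcs are called attacks. For $S\subseteq A$, let $S^+$ be the set of arguments attacked by a member of $S$, let $S^-$ be the set of arguments attacking a member of $S$, and let $\sub{S}$ be the subgraph induced by $S$.

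\begin{definition}[\cite{Dung}]
A set $S$ is \emph{conflict-free} if $S\cap S^+=\emptyset$, and it \emph{defends} $\alpha$ if $\{\alpha\}^-\subseteq S^+$. It is \emph{admissible} if it is conflict-free and defends its members. A \emph{complete} ($co$) extension is an admissible set containing all arguments it defends. A \emph{preferred} ($pr$) extension is a maximal admissible set. The \emph{grounded} ($gr$) extension is the least complete extension.
\end{definition}

The grounded extension is the least fixed point of the monotone map sending $S$ to the set of arguments defended by $S$.

\subsection{Probabilistic abstract argumentation}

A PrAG is an argument graph with a map $p:A\to[0,1]$. Each $\alpha$ is \emph{present} independently with probability $p(\alpha)$. If $A'$ is the set of present arguments, then $p(E^\sigma)$ is the probability that $E$ is a $\sigma$-extension of $\sub{A'}$.

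Fix a conflict-free set $E$, and put
\[
I=A\setminus(E\cup E^+\cup E^-),\qquad J=E^+\cap E^- .
\]

\begin{definition}
A set $B\subseteq I$ is \emph{sourceless} if $B\subseteq B^+$. It is \emph{barren} if $\sub{B}$ has no nonempty admissible set. A set $B\subseteq E^+$ is \emph{blocking} if $E$ is not the grounded extension of $\sub{E\cup B}$.
\end{definition}

Every barren set is sourceless. Our starting point is the following characterization.

\begin{proposition}[Liao, Xu and Huang \cite{LXH}]\label{prop:lxh}
The set $E$ is a complete extension of $\sub{A'}$ if and only if $A'$ contains $E$, $A'$ is disjoint from $E^-\setminus E^+$, and $A'\cap I$ is sourceless. In that case, $E$ is preferred if and only if $A'\cap I$ is barren, and grounded if and only if $A'\cap J$ is not blocking. Hence
\[
p(E^{co})=P_EP_{co},\qquad p(E^{pr})=P_EP_{pr},\qquad p(E^{gr})=P_EP_{co}P_{gr},
\]
where $P_E=\prod_{\alpha\in E}p(\alpha)\prod_{\beta\in E^-\setminus E^+}(1-p(\beta))$, and $P_{co}$, $P_{pr}$, $P_{gr}$ are the probabilities that $A'\cap I$ is sourceless, that $A'\cap I$ is barren, and that $A'\cap J$ is not blocking.
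\end{proposition}

For $B\subseteq E^+$ and $S\subseteq E$, the set of arguments defended by $S$ in $\sub{E\cup B}$ is
\[
\Gamma_B(S)=E\setminus(B\setminus S^+)^+ .
\]
Therefore $B$ is blocking if and only if $\Gamma_B(S)\subseteq S$ for some $S\subsetneq E$. In particular, supersets of blocking sets are blocking.

\subsection{Random probabilistic argument graphs}

Let $k=k(n)<n$ and $b=b(n)\le n^{O(1)}$ be nonnegative integers, and let $q=q(n)\in(0,1)$ be rational. All three are assumed computable in time polynomial in $n$. We write $\theta=1-q$. Throughout, $\eps\in(0,1)$ is fixed, and conditions on the parameters are required for all large $n$.

\begin{definition}
The \emph{random instance} has $A=\{1,\dots,n\}$ and $E=\{1,\dots,k\}$. Every ordered pair of distinct arguments, not both in $E$, is an attack with probability $q$. Every $p(\alpha)$ is uniform on $\{j/2^b:1\le j\le2^b\}$. All choices are independent.
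\end{definition}

Let $D(r,q)$ be the loopless random digraph on $r$ vertices with arc probability $q$. Our graph is $D(n,q)$ conditioned on $E$ being conflict-free. The size of $I$ has distribution $\Bin(n-k,\theta^{2k})$, with mean $m$. Given $I$, the graph $\sub{I}$ is distributed as $D(|I|,q)$. We say that an event holds \emph{with overwhelming probability} (w.o.p.) if its probability is $1-n^{-\omega(1)}$.

\begin{definition}\label{def:hard}
Fix the functions $k$ and $q$.
\begin{itemize}
\item A semantics $\sigma$ is \emph{easy} if, for every $b$, a deterministic algorithm computes $p(E^\sigma)$ on all instances, and its running time $T$ satisfies $\Ex[T^\delta]\le n^{O(1)}$ for some constant $\delta>0$.
\item It is \emph{hard} if the following holds for every integer $c\ge1$ and every $b\ge(4c+4)\log_2n$. If a randomized polynomial-time algorithm outputs the exact value of $p(E^\sigma)$ on the random instance with probability at least $n^{-c}$ for all large $n$, then $P^{\#P}=BPP$.
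\end{itemize}
\end{definition}

The first notion is Levin's average polynomial time \cite{Levin}. We allow randomized algorithms to draw uniform integers from any range, since fair coins simulate this with exponentially small error.

\section{Characterized subgraphs of random argument graphs}

This section refines Proposition~\ref{prop:lxh} in two ways. Neither depends on how the probabilities $p(\alpha)$ are chosen.

\subsection{Cores}

Let $K$ be the largest sourceless subset of $I$. Let $K'$ be the largest $T\subseteq J$ with $T\subseteq(T^+\cap E)^+$. Both properties are preserved by unions, so these sets exist. They are found in polynomial time by starting from $I$ or $J$ and repeatedly deleting an argument that violates the inclusion.

\begin{proposition}\label{prop:core}
The values $P_{co}$ and $P_{pr}$ can be computed in time $3^{|K|}n^{O(1)}$, and $P_{gr}$ in time $2^{|K'|}n^{O(1)}$.
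\end{proposition}

\begin{proof}
All sourceless sets, and hence all barren sets, lie in $K$. We list them by examining every $B\subseteq K$ and every subset of $B$, and add up the probabilities of the events $A'\cap I=B$.

For $P_{gr}$ it suffices to show that $B\subseteq J$ is blocking if and only if $B\cap K'$ is. One direction is monotonicity. For the other, let $S\ne E$ be the least fixed point of $\Gamma_B$, and let $T=B\setminus S^+$. Then $T^+\cap E=E\setminus S$. Each member of $T$ is attacked by $E$ but not by $S$, so $T\subseteq(T^+\cap E)^+$. Thus $T\subseteq B\cap K'$. Since $\Gamma_T(S)=S$, the set $T$ is blocking, and so is $B\cap K'$.\qed
\end{proof}

Below the threshold these cores have bounded expected size, even if $I$ contains almost all arguments.

\begin{proposition}\label{prop:tail}
Suppose that $\lambda\le1-\eps$. There is a constant $a=a(\eps)>0$ such that $\Pr[|K|=t]\le e^{-at}$ for all $t\ge1$. If also $kq\le1/3$, the same bound holds for $K'$.
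\end{proposition}

\begin{proof}
By maximality, $K=I\cap K^+$. Fix $T\subseteq A\setminus E$ of size $t$, and put $\rho=\theta^{2k}(1-\theta^t)$. The events $\alpha\in I\cap T^+$, for $\alpha\in A\setminus E$, depend on disjoint sets of ordered pairs and are independent. Each has probability $\rho$ if $\alpha\notin T$, and at most $\rho$ if $\alpha\in T$. Summing over $T$ gives
\[
\Pr[|K|=t]\le\binom{n-k}{t}\rho^t(1-\rho)^{n-k-t}=\Pr[\Bin(n-k,\rho)=t].
\]
The mean of this binomial variable is at most $\lambda t$. Chernoff's inequality bounds the right side by $(\lambda e^{1-\lambda})^t$, which proves the first claim.

For the second we may assume $k\ge1$. Maximality gives $K'=E^-\cap(K'^+\cap E)^+$. Put $\pi=1-\theta^k$. A fixed $t$-set $T\subseteq A\setminus E$ lies in $E^-$ with probability $\pi^t$. Condition on this event, and let $w=|T^+\cap E|$. A $\Bin(k,q)$ variable conditioned to be positive is stochastically dominated by $1+\Bin(k,q)$. Hence $w$ is dominated by $t+\Bin(tk,q)$.

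Given the attacks from $T$ to $E$, the arguments outside $E$ belong to $E^-\cap(T^+\cap E)^+$ independently. The probability is $1-\theta^w$ for members of $T$, and $\pi(1-\theta^w)$ for the others. Summing over $T$, we obtain $\Pr[|K'|=t]\le\Pr[Y=t]$, where $Y$ has distribution $\Bin(n-k,\pi(1-\theta^w))$ given $w$.

We have $\pi\le kq$ and $\theta^k\ge1-kq\ge2/3$. So the conditional mean of $Y$ is at most $(n-k)kq^2w=kq\,\theta^{-2k}\lambda w\le\frac34\lambda w$. For $0<s\le1$ and $x=\frac34\lambda(e^s-1)$, it follows that
\[
\Ex e^{sY}\le\Ex e^{xw}\le\exp\bigl(tx+t(e^x-1)/3\bigr)=\exp\bigl(t(\lambda s+O(s^2))\bigr).
\]
Markov's inequality, with $s$ small in terms of $\eps$, gives $\Pr[Y\ge t]\le e^{-\eps st/2}$.\qed
\end{proof}

\subsection{Decision trees}

In a dense graph the cores may be large. However, a few present arguments then attack nearly everything, and this gives another short description.

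\begin{proposition}\label{prop:tree}
There are deterministic algorithms for $P_{co}$ and $P_{gr}$ that are always correct and w.o.p. run in time $\exp(O(q^{-1}\log^2n))$ and $\exp(O(q^{-2}\log^3n))$, respectively.
\end{proposition}

\begin{proof}
Let $t=\lceil3q^{-1}\ln n\rceil$. The following property fails with probability at most $n^{2t}\theta^{t^2}\le n^{-t}$.
\begin{description}
\item[Expansion:] If $X$ and $Y$ are disjoint $t$-sets, at least one of them disjoint from $E$, then some member of $X$ attacks some member of $Y$.
\end{description}

We describe decision trees that query whether arguments are present, never repeating a query. A branch is determined by the positions of its positive answers. If each branch has at most $d$ positive answers, there are at most $(n+1)^d$ leaves. The probability of a leaf is a product of factors $p(\alpha)$ and $1-p(\alpha)$. So a traversal computes the acceptance probability in time $n^{d+O(1)}$.

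For $P_{co}$ the tree has two stages. As long as some unqueried member of $I$ has no attacker known to be present, query such a member. Then take in turn each argument found present in this first stage, and query its attackers in $I$ until one is known to be present. Reject if all are absent. Accept if no rejection occurs. This is correct because each argument left unqueried by the first stage already has a present attacker.

No argument found present in the first stage attacks one found later in that stage. By Expansion, there are fewer than $2t$ of them. The second stage has at most as many positive answers as the first, so $d<4t$.

For $P_{gr}$, let $B=A'\cap J$. We maintain a subset $S$ of the least fixed point of $\Gamma_B$, initially empty. While $|S|<t$ and $S\ne E$, perform the following round. Scan the members $\alpha$ of $E\setminus S$. Skip $\alpha$ if one of its attackers in $J\setminus S^+$ is known to be present. Otherwise query these attackers until one is present. If all are absent, add $\alpha$ to $S$ and end the round. If the scan adds nothing, then $\Gamma_B(S)\subseteq S$, and we reject. After the last round, accept if $S=E$. Otherwise query the rest of $J\setminus S^+$. This determines $\Gamma_B$ on all supersets of $S$, and hence its least fixed point.

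Suppose that a round has positive answers $\beta_1,\dots,\beta_j$, obtained while scanning $\alpha_1,\dots,\alpha_j$. Then $\beta_i$ does not attack $\alpha_{i'}$ for $i<i'$, so $j<2t$ by Expansion. There are at most $t$ rounds. Once $|S|=t$, Expansion gives $|J\setminus S^+|<t$. Hence $d<2t^2+t$.\qed
\end{proof}

\section{Encoding a counting problem by subgraphs}

Write $[N]=\{1,\dots,N\}$. For variables $x_i,y_j,z_{ij}$ with $i,j\in[N]$, define
\begin{equation}\label{eq:phi}
\Phi_N=\sum_{X\subseteq[N]}\ \prod_{i\in X}x_i\prod_{i\notin X}(1-x_i)\prod_{j=1}^N\Bigl(1-y_j+y_j\prod_{i\in X}(1-z_{ij})\Bigr).
\end{equation}
If $X_i,Y_j,Z_{ij}$ are independent events with probabilities $x_i,y_j,z_{ij}$, then $\Phi_N$ is the probability that there is no pair $(i,j)$ for which $X_i$, $Z_{ij}$ and $Y_j$ all occur.

Give each argument a \emph{weight} $(u_\alpha,v_\alpha)$, and put
\[
Z^\sigma(u,v)=\sum_{A'}\ \prod_{\alpha\in A'}u_\alpha\prod_{\alpha\notin A'}v_\alpha ,
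\]
where the sum is over all $A'\subseteq A$ such that $E$ is a $\sigma$-extension of $\sub{A'}$. Thus $p(E^\sigma)=Z^\sigma(p,1-p)$.

\begin{definition}
A \emph{$\sigma$-encoding of $\Phi_N$} in $(G,E)$ is a choice of all $u_\alpha,v_\alpha$ as affine functions of the variables of $\Phi_N$, with coefficients in $\{0,\pm1\}$, such that $Z^\sigma(u,v)$ is identically equal to a specified one of $\Phi_N$ and $1-\Phi_N$.
\end{definition}

The weights need not be probabilities, because Section 5 uses them only in finite fields. In all our encodings, members of $E$ have weight $(1,0)$, and other arguments that are not mentioned have weight $(0,1)$. The former are then forced to be present, and the latter to be absent.

\subsection{Sparse graphs}

Consider the following acyclic network with $O(N^2)$ nodes. A binary out-tree leads from a source $\mathsf s$ to nodes $X_1,\dots,X_N$. A binary out-tree leads from each $X_i$ to nodes $Z_{i1},\dots,Z_{iN}$. A binary in-tree leads from $Z_{1j},\dots,Z_{Nj}$ to a node $Y_j$, and a last one leads from $Y_1,\dots,Y_N$ to a sink $\mathsf t$. Let each node $w$ work independently with probability $\pi_w$. This is $x_i$, $z_{ij}$, $y_j$ at $X_i$, $Z_{ij}$, $Y_j$, and $1$ elsewhere. A working path from $\mathsf s$ to $\mathsf t$ exists with probability $1-\Phi_N$.

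Form a digraph $H_N$ by splitting each node $w$ into an arc $w^{\rm in}\to w^{\rm out}$, with the old incoming arcs at $w^{\rm in}$ and the old outgoing arcs at $w^{\rm out}$. Add a vertex $h$ and arcs $\mathsf t^{\rm out}\to h\to\mathsf s^{\rm in}$. All in-degrees and out-degrees are at most $2$. An \emph{odd subdivision} of a digraph replaces its arcs by internally disjoint directed paths of odd length.

\begin{proposition}\label{prop:gadget}
An induced odd subdivision of $H_N$ in $\sub{I}$ yields a $\sigma$-encoding of $\Phi_N$ for each $\sigma\in\{co,pr,gr\}$.
\end{proposition}

\begin{proof}
An odd subdivision of $H_N$ arises by the same splitting construction from a network in which further nodes with $\pi_w=1$ have been inserted in series. This does not change the probability of a working path, so we use the same notation for the enlarged network. Give $h$ the weight $(1,0)$, each $w^{\rm in}$ the weight $(-\pi_w,1)$, and each $w^{\rm out}$ the weight $(-1,1)$.

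By Proposition~\ref{prop:lxh}, both $Z^{co}$ and $Z^{gr}$ equal the total weight of the sourceless subsets $B$ of the subdivision that contain $h$. The same holds for $Z^{pr}$, since every such $B$ is barren. Indeed, suppose that $S$ is a nonempty admissible set of $\sub{B}$. Each member of $S$ has an attacker in $B\setminus S$, which in turn has an attacker in $S$. Following attacks backwards in this way produces an even cycle. But every cycle of the subdivision consists of $h$ and some pairs $w^{\rm in},w^{\rm out}$, and so is odd.

First sum over the sets $B\ni h$ in which each vertex other than $h$ has an attacker. Call a node $w$ \emph{on} if $w^{\rm out}\in B$, and take the nodes in topological order. If $w\ne\mathsf s$ and no predecessor of $w$ is on, both vertices of $w$ must be absent, which has weight $1$. Otherwise $B$ may contain neither of them, only $w^{\rm in}$, or both. The weights of these choices are $1$, $-\pi_w$ and $\pi_w$. So $w$ is off with total weight $1-\pi_w$, and on with weight $\pi_w$.

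These are exactly the rules that generate the set of nodes reached from $\mathsf s$ by a working path. The remaining condition, that $h$ has an attacker, says that $\mathsf t$ is on. The total weight is therefore $1-\Phi_N$.\qed
\end{proof}

Such a subdivision can be found efficiently at any density above the threshold, as long as $q$ is small.

\begin{proposition}\label{prop:embed}
Let $q$ be sufficiently small in terms of $\eps$, and let $rq\ge1+\eps$. Let $H$ be a digraph with at most $q^{-0.1}$ vertices and with in-degrees and out-degrees at most $2$. A polynomial-time algorithm finds an induced odd subdivision of $H$ in $D(r,q)$ with probability at least $1-2^{-\lfloor q^{-0.1}\rfloor}$.
\end{proposition}

\begin{proof}
Put $r_0=\lceil(1+\eps/2)/q\rceil$ and $\rho=r_0q\in[1+\eps/2,2]$. Let $L$ be least with $\rho^L\ge q^{-0.6}$. Constants may depend on $\eps$, and $o(1)$ refers to $q\to0$.

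The algorithm tests ordered pairs for being arcs, and permanently marks some vertices as used. To \emph{expand} a used vertex $v$ forwards, it tests the pairs from $v$ to $r_0$ unused vertices. The out-neighbours found become used, and are the children of $v$. Backward expansion is symmetric. An \emph{attempt} has three steps.
\begin{enumerate}
\item For each vertex of $H$, repeat the following trial until it succeeds. Mark an unused vertex as a used root and expand it in both directions. Require at least two children in each direction. From two forward children grow out-trees of depth $L$, and from two backward children grow in-trees of depth $L$, by repeated expansion. Require each of the four trees to have at least $\rho^L/2$ vertices at depth $L$. These last vertices are not expanded.
\item Assign to each arc of $H$ its own out-tree at its tail and its own in-tree at its head. Test pairs from the last level of the former to the last level of the latter, stopping at the first arc found. This joins the two roots by a path of length $2L+3$.
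\item Test all untested pairs among the successful roots and the vertices of these paths. Require that none is an arc.
\end{enumerate}
An attempt is abandoned if it is about to use more than $q^{-0.8}$ vertices. We make $\lfloor q^{-0.1}\rfloor$ attempts. They use at most $q^{-0.9}$ vertices in total, so $r_0$ unused vertices are always available.

A vertex is expanded at most once in each direction, and only towards unused vertices. Hence no pair is tested twice. Also, pairs of unused vertices are always untested, and pairs of last-level vertices are untested before Step 2. All tests are therefore independent, and it suffices to show that each attempt succeeds with conditional probability at least $1/2$.

The arcs found in Step 1 form a forest. Its only arcs between the vertices considered in Step 3 are arcs of the chosen paths. Every arc found in Step 2 lies on a chosen path. So a successful attempt gives an induced odd subdivision.

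Until the attempt is abandoned, each tree is a Galton--Watson tree with offspring distribution $\Bin(r_0,q)$. The size $W$ of its last level satisfies
\[
\Ex W=\rho^L,\qquad \Ex W^2\le\rho^{2L}\Bigl(1+\frac1{\rho-1}\Bigr).
\]
By the Paley--Zygmund inequality, $\Pr[W\ge\rho^L/2]$ is bounded away from zero. So is $\Pr[\Bin(r_0,q)\ge2]$. A trial thus succeeds with probability $\Omega(1)$, and it uses $O(q^{-0.6})$ vertices in expectation. By Wald's identity, Step 1 needs $O(q^{-0.7})$ vertices in expectation. The attempt is therefore abandoned with probability $o(1)$.

Step 2 fails with probability at most $2q^{-0.1}\exp(-q^{-0.2}/4)=o(1)$. Step 3 involves $O(q^{-0.1}\log(1/q))$ vertices, so it fails with probability $O(q^{0.8}\log^2(1/q))=o(1)$.\qed
\end{proof}

\subsection{Dense graphs under preferred semantics}

For constant $q$, a prescribed digraph of polynomial size almost never occurs as an induced subgraph of $D(r,q)$. Instead of prescribing a subgraph, we prescribe its admissible sets and leave most of its attacks random.

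\begin{proposition}\label{prop:dense}
Let $\gamma=1/1000$, $r^{-\gamma}\le q\le1-\eps$ and $N\le r^\gamma$. Suppose that we are given $r$ members of $I$ whose induced subgraph is distributed as $D(r,q)$. There is a polynomial-time algorithm that inspects only this subgraph and returns weights with probability $1-o(1)$ as $r\to\infty$. The probability that it returns weights which are not a $pr$-encoding of $\Phi_N$ is $r^{-\omega(1)}$.
\end{proposition}

\begin{proof}
Let $s$ and $t$ be the least integers with $\theta^s\le r^{-1/10}$ and $\theta^t\le r^{-5\gamma}$. Then $\theta^s\ge\eps r^{-1/10}$ and $\theta^t\ge\eps r^{-5\gamma}$. Both integers tend to infinity and are at most $r^{2\gamma}$ for large $r$. Put $g=\lceil r^{1/20}\rceil$.

\emph{Selection.} First select an induced directed $3$-cycle $C$. All arguments selected later must not attack $C$. Next select:
\begin{itemize}
\item arguments $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N$, each attacked by $C$;
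\item for each $(i,j)$, a conflict-free \emph{block} $S_{ij}$ of $s$ arguments that is not attacked by $C$ and attacks neither $\alpha_i$ nor $\beta_j$;
\item for each block $S$ and each $w\in S$, a set of $g$ \emph{guards of $w$}, each attacked by $C$, by $w$, and by no other member of $S$.
\end{itemize}
Let $X$ be the union of the blocks. Then $|X|\le r^{4\gamma}$, and at most $r^{0.06}$ arguments are needed.

We select greedily, trying fresh candidates one at a time (fresh triples for $C$). We test only the pairs named in the requirements, and discard unsuccessful candidates. In the four cases, a candidate succeeds with probability at least $q^3\theta^3$, $q\theta^3$, $\theta^{2s+8}$ and $q^2\theta^{s+2}$. Each of these is at least $r^{-1/4}$. The expected number of candidates needed is $O(r^{0.31})$, so the selection finishes with probability $1-o(1)$.

\emph{Properties of the untested attacks.} Condition on a finished selection. The following pairs are untested: those between different blocks; those from a block to the guards of another block; those from $S_{ij}$ to $\alpha_{i'}$ or $\beta_{j'}$ with $i'\ne i$, $j'\ne j$; and those from a guard, an $\alpha_i$ or a $\beta_j$ to $X$. Consider three properties.
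\begin{description}
\item[P1:] Each $S_{ij}$ attacks every selected argument outside $S_{ij}\cup C\cup\{\alpha_i,\beta_j\}$, and is attacked by both $\alpha_i$ and $\beta_j$.
\item[P2:] If two $t$-subsets of $X$ meet no common block, there is an attack between them.
\item[P3:] For each block $S$, each $w\in S$, each $w'\in X$ and each $Y\subseteq X\setminus S$ with $|Y|\le3t$, some guard of $w$ attacks $w'$ and is not attacked by $Y$.
\end{description}
P1 fails with probability $O(N^2r^{0.06}\theta^s)=o(1)$. P2 fails with probability at most $|X|^{2t}\theta^{2t^2}\le r^{-2\gamma t}=r^{-\omega(1)}$. In P3, the guards of $w$ qualify independently, each with probability at least $q\theta^{3t}\ge\eps^3r^{-16\gamma}$. So P3 fails with probability at most
\[
(|X|+1)^{3t+2}\exp\bigl(-\eps^3r^{1/20-16\gamma}\bigr)=r^{-\omega(1)} .
\]
The algorithm returns weights only if the selection finishes and P1 holds. It does not check P2 or P3. From now on we assume all three.

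\emph{Admissible sets.} Let $B$ be a set of selected arguments containing $C$ and all guards. We claim that the nonempty admissible sets of $\sub{B}$ are exactly the blocks $S_{ij}\subseteq B$ with $\alpha_i,\beta_j\notin B$.

Let $Q$ be nonempty and admissible. The cycle $C$ is attacked only from within, and each of its members conflicts with its only defender. Hence $Q\cap C=\emptyset$, and $Q$ defends no argument attacked by $C$. It follows that $Q\subseteq X$.

There is a block $S$ with $|Q\setminus S|\le3t$. If some block contains at least $t$ members of $Q$, this follows directly from P2. Otherwise $|Q|<3t$. For if $|Q|\ge3t$, we could collect blocks until they contain between $t$ and $2t$ members of $Q$. At least $t$ members would lie in other blocks, contrary to P2.

Suppose that some $w\in S$ is not in $Q$. Apply P3 with any $w'\in Q$ and with $Y=Q\setminus S$. The resulting guard attacks $Q$. It is attacked neither by $Y$ nor by $S\setminus\{w\}$, which contradicts admissibility. So $S\subseteq Q$. By P1, $S$ attacks all of $X\setminus S$, and thus $Q=S$. Finally, P1 shows that $\alpha_i$ and $\beta_j$ are precisely the selected attackers of $S_{ij}$ that it does not attack. This proves the claim.

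\emph{Weights.} Give $\alpha_i$ the weight $(1-x_i,x_i)$ and $\beta_j$ the weight $(1-y_j,y_j)$. Give one member of $S_{ij}$ the weight $(z_{ij},1-z_{ij})$, and all other selected arguments the weight $(1,0)$. Let $X_i$, $Y_j$ and $Z_{ij}$ be the events $\alpha_i\notin B$, $\beta_j\notin B$ and $S_{ij}\subseteq B$. By the claim, the barren sets have total weight $\Phi_N$. By Proposition~\ref{prop:lxh}, $Z^{pr}=\Phi_N$.\qed
\end{proof}

\subsection{Large extensions under grounded semantics}

Under grounded semantics, an encoding can be placed between $E$ and $J$, without using $I$. The members of $E$ cannot be deleted, so we make all unwanted ones depend on a single argument.

\begin{proposition}\label{prop:gr}
Let $n^{-1/2+\eps}\le q\le n^{-\eps}$, $N\le n^{\eps/2}$ and $2N+1\le k\le n/2$. A polynomial-time algorithm finds a $gr$-encoding of $\Phi_N$ w.o.p.
\end{proposition}

\begin{proof}
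Fix $W=\{h,\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N\}\subseteq E$. For $w\in W$ and $w'\in E$, a \emph{connector for $(w,w')$} is an argument outside $E$ whose only attacker in $W$ is $w$, and which attacks $w'$ but no member of $W\setminus\{w'\}$. Each argument outside $E$ is such a connector, independently, with probability at least $q^2\theta^{2|W|}\ge q^2/2$. A given pair has no connector with probability at most $\exp(-n^{2\eps}/4)$. So w.o.p. all pairs have one.

Choose connectors for $(h,\alpha_i)$, $(\alpha_i,\beta_j)$ and $(\beta_j,h)$, and call them \emph{switches}. Give them the weights $(x_i,1-x_i)$, $(z_{ij},1-z_{ij})$ and $(y_j,1-y_j)$. For each $w'\in E\setminus W$, choose a connector for $(h,w')$ and give it the weight $(1,0)$. The attacks to and from $W$ distinguish the switches from each other and from these last connectors. Let $B\subseteq J$ consist of the last connectors and some of the switches.

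Suppose that $B$ contains the three switches of some pair $(i,j)$, and put $S=W\setminus\{h,\alpha_i,\beta_j\}$. Every member of $E\setminus S$ is attacked by a member of $B\setminus S^+$. Thus $\Gamma_B(S)\subseteq S$, and $B$ is blocking.

Otherwise the switches in $B$, read as arcs on $W$, form an acyclic digraph. By induction along a topological order, all of $W$ lies in the least fixed point of $\Gamma_B$. Since $W$ attacks all of $B$, this fixed point is $E$. Hence $B$ is not blocking. Together the two cases give $Z^{gr}=\Phi_N$.\qed
\end{proof}

\section{From the worst case to the average case}

An encoding uses very special weights, whereas an average-case algorithm need only handle random probabilities. We bridge this gap by the method that Cai, Pavan and Sivakumar \cite{CPS} developed for the permanent. Two published results are needed.

\begin{itemize}
\item Counting the independent sets of a bipartite graph is $\#P$-complete \cite{PB}.
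\item Let $\ell$ be a prime and $T\ge16D>0$. Given $T$ points of $\F_\ell^2$ with distinct first coordinates, all polynomials of degree at most $D$ passing through at least $2\sqrt{DT}$ of them can be listed in time polynomial in $T$ and $\ell$ \cite{Sudan}.
\end{itemize}
This list has at most $\sqrt{T/D}$ members. Indeed, two members share at most $D$ points, so $j=\lceil\sqrt{T/D}\rceil$ members would cover at least $2j\sqrt{DT}-j^2D/2>T$ points.

\begin{proposition}\label{prop:red}
Let $0<\nu\le1/3$ be a rational constant and $N=\lfloor n^\nu\rfloor$. Suppose that a polynomial-time algorithm, given the graph of the random instance, returns a $\sigma$-encoding of $\Phi_N$ w.o.p. Then $\sigma$ is hard.
\end{proposition}

\begin{proof}
Let $\delta=n^{-c}$ and $M=2^b\ge n^{4c+4}$. Let $\mathcal A$ be a polynomial-time algorithm that is correct with probability at least $\delta$, and let $\delta_G$ be its success probability given the graph $G$. Fix a prime $\ell$ with $n^{4c+2}<\ell\le2n^{4c+2}$. For large $n$ we have $4n\le\ell\le M/n$. We show how to evaluate $\Phi_N$ over $\F_\ell$.

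\emph{Step 1: random weights.} Given $G$ and $(u,v)\in\F_\ell^{2n}$, we guess $Z^\sigma(u,v)$ as follows. If some $u_\alpha+v_\alpha$ is zero, answer $0$. Otherwise choose each $j_\alpha\in[M]$ uniformly subject to $j_\alpha\equiv Mu_\alpha/(u_\alpha+v_\alpha)\pmod\ell$. Run $\mathcal A$ with $p(\alpha)=j_\alpha/M$. A correct output has a power of two as its denominator. Its residue modulo $\ell$, multiplied by $\prod_\alpha(u_\alpha+v_\alpha)$, equals $Z^\sigma(u,v)$. We return this product, or $0$ if the output has no residue.

Let $(u,v)$ be uniform. With probability at least $3/4$, no sum $u_\alpha+v_\alpha$ vanishes. Given this, the ratios $u_\alpha/(u_\alpha+v_\alpha)$ are independent and uniform on $\F_\ell$. Each vector in $[M]^n$ is then chosen with probability at least $(M+\ell)^{-n}\ge e^{-1}M^{-n}$. So the guess is correct with probability at least $\delta_G/4$.

\emph{Step 2: an arbitrary point.} Let $a$ be any assignment in $\F_\ell$ to the variables of $\Phi_N$. Sample $G$, run the encoding algorithm, and let $w\in\F_\ell^{2n}$ be the weights evaluated at $a$. If no weights are returned, answer $0$. Choose $d\in\F_\ell^{2n}$ uniformly, and apply Step 1 to $w+\tau d$ for $\tau=1,\dots,T$, where $T=2^{10}n/\delta^2<\ell$. Given $G$, each of these points is uniform.

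Let $F$ be the fraction of correct guesses if the encoding is valid, and $0$ otherwise. For large $n$, the encoding is valid with probability at least $1-\delta/2$. Hence $\Ex F\ge\delta/8$, and $F\ge\delta/16$ with probability at least $\delta/16$. In that event, the polynomial $\tau\mapsto Z^\sigma(w+\tau d)$ agrees with at least $\delta T/16=2\sqrt{nT}$ guesses. Its degree is at most $n$, so list decoding places it in a list of size at most $32/\delta$. We evaluate a random member of the list at $0$, and subtract the result from $1$ if the encoding requires it. If the list is empty we answer $0$. For every $a$, this procedure returns $\Phi_N(a)$ with probability at least $\eta=\delta^2/2^9$.

\emph{Step 3: identifying the correct value.} Say that $a$ has \emph{level} $h\in[N]$ if $x_1=1$ and $x_i=0$ for all $i>h$. The points of level $h$ form an affine subspace. At level $1$, only $X=\{1\}$ contributes to (\ref{eq:phi}), and we evaluate $\Phi_N$ directly.

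Let $a$ have level $h\ge2$. Obtain $a_0$ by setting $x_h=0$. Obtain $a_1$ from $a_0$ by replacing every $z_{1j}$ with $1-(1-z_{1j})(1-z_{hj})$. Both points have level $h-1$. Splitting (\ref{eq:phi}) according to whether $h\in X$ gives
\[
\Phi_N(a)=(1-x_h)\Phi_N(a_0)+x_h\Phi_N(a_1).
\]
So it suffices to find the polynomial $f(\tau)=\Phi_N((1-\tau)a_0+\tau a_1)$, whose degree is at most $N^2+2N\le n$.

Run Step 2 independently at $T'=16n/\eta^2=2^{22}n^{4c+1}<\ell$ values of $\tau$. By Chernoff's inequality, at least $\eta T'/2=2\sqrt{nT'}$ answers are correct, except with probability at most $e^{-2n}$. List decoding then gives at most $4/\eta$ polynomials, one of which is $f$. At most $n(4/\eta)^2=T'<\ell$ values of $\tau$ make two of them agree. Find a value $\tau_0$ at which they are all different. Compute $f(\tau_0)$ by one recursive call at level $h-1$. This identifies $f$. The recursion takes polynomial time, and its error probability is at most $Ne^{-2n}$.

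\emph{Step 4: counting.} Given a bipartite graph, choose a large $n$ polynomial in its size, and add isolated vertices so that its sides are indexed by $\{2,\dots,N\}$ and $[N]$. Each added vertex doubles the number of independent sets. Put $x_1=1$ and $z_{1j}=0$. Let all other $x_i$ and all $y_j$ be $1/2$, and let the other $z_{ij}$ indicate the edges. The number of independent sets is $2^{2N-1}\Phi_N$ at this point, which has level $N$.

Step 3 computes this number modulo $\ell$. For large $n$ there are at least $2N$ primes in the range allowed for $\ell$, and Chinese remaindering recovers the number itself. Thus a $\#P$-complete function has a bounded-error polynomial-time algorithm, and $P^{\#P}=BPP$.\qed
\end{proof}

\section{Computational properties}

We now prove the results announced in the introduction.

\begin{theorem}\label{thm:easy}
For the random instance, the following hold.
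\begin{enumerate}
\item[(a)] If $\lambda\le1-\eps$, complete and preferred semantics are easy. If also $kq\le1/3$, grounded semantics is easy.
\item[(b)] For all $k$ and $q$, there are always correct algorithms for $p(E^{co})$, $p(E^{gr})$ and $p(E^{pr})$ whose running times are, w.o.p. and respectively,
\[
\exp(O(q^{-1}\log^2n)),\quad\exp(O(q^{-2}\log^3n)),\quad\exp(O(m+\log^2n)).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), combine Propositions~\ref{prop:lxh} and~\ref{prop:core}. By Proposition~\ref{prop:tail}, $\Ex[3^{\delta|K|}]$ is bounded for a small constant $\delta>0$. When $kq\le1/3$, so is $\Ex[2^{\delta|K'|}]$.

The first two bounds in (b) follow from Propositions~\ref{prop:lxh} and~\ref{prop:tree}. For the third, Chernoff's inequality gives $|K|\le|I|\le6m+\log^2n$ w.o.p., and Proposition~\ref{prop:core} applies.\qed
\end{proof}

\begin{theorem}\label{thm:hard}
In the sense of Definition~\ref{def:hard}, the following hold.
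\begin{enumerate}
\item[(a)] If $\lambda\ge1+\eps$ and $q\le n^{-\eps}$, complete, preferred and grounded semantics are hard.
\item[(b)] If $\lambda\ge1+\eps$, $m\ge n^\eps$ and $q\le1-\eps$, preferred semantics is hard.
\item[(c)] If $n^{-1/2+\eps}\le q\le n^{-\eps}$ and $k\le n/2$, grounded semantics is hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=\lfloor n^\nu\rfloor$, with $\nu>0$ sufficiently small in terms of $\eps$. By Proposition~\ref{prop:red}, it suffices to find an encoding of $\Phi_N$ w.o.p.

(a) Here $m=\lambda/q\ge n^\eps$. By Chernoff's inequality, w.o.p. $|I|\ge(1-\eps/4)m$, and so $|I|q\ge1+\eps/2$. Condition on such a set $I$. The digraph $H_N$ has $O(N^2)\le q^{-0.1}$ vertices. Proposition~\ref{prop:embed}, with $\eps/2$ in place of $\eps$, finds an induced odd subdivision of it w.o.p. Proposition~\ref{prop:gadget} supplies the encoding.

(b) Let $r=\lfloor n^{\eps/3}\rfloor$. If $q<r^{-1/1000}$, then $q\le n^{-\eps/4000}$ for large $n$, and the construction in (a) applies. Otherwise we use that $|I|\ge r^2$ w.o.p. Take $r$ disjoint $r$-subsets of $I$, and apply Proposition~\ref{prop:dense} to each. Given $I$, the runs are independent, so one returns weights except with probability at most $2^{-r}$. The probability that any run returns invalid weights is $r\cdot r^{-\omega(1)}=n^{-\omega(1)}$.

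(c) If $k\ge2N+1$, apply Proposition~\ref{prop:gr}. Otherwise $kq=o(1)$ and $\lambda=(1-o(1))nq$ tends to infinity, so the construction in (a) applies.\qed
\end{proof}

The experiments in \cite{LXH} fix the ratio of attacks to arguments. For this scaling, the theorems give an explicit boundary and a critical extension size.

\begin{corollary}\label{cor:linear}
Let $\sigma\in\{co,pr\}$ and $\kappa^*=1/(1+2e)\approx0.155$.
\begin{enumerate}
\item[(a)] Let $q=d/n$ and $k=\lfloor\kappa n\rfloor$, with rational constants $d>0$ and $0\le\kappa<1$. Then $\sigma$ is easy if $(1-\kappa)de^{-2\kappa d}<1$, and hard if $(1-\kappa)de^{-2\kappa d}>1$.
\item[(b)] If $0<\kappa<\kappa^*$, there are $0<d_1<d_2<\infty$ such that $\sigma$ is easy for $d<d_1$, hard for $d_1<d<d_2$, and easy for $d>d_2$.
\item[(c)] If $k\ge(\kappa^*+\eps)n$, then $\sigma$ is easy for every function $q$.
\end{enumerate}
\end{corollary}

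\begin{proof}
In (a), $\lambda$ tends to $(1-\kappa)de^{-2\kappa d}$. For $\kappa>0$, this function of $d$ rises from $0$ to the maximum $(1-\kappa)/(2e\kappa)$ and then falls to $0$. The maximum exceeds $1$ exactly when $\kappa<\kappa^*$, which gives (b). For (c), we have $\lambda\le(n-k)qe^{-2kq}\le(n-k)/(2ek)$, which is at most a constant less than $1$.\qed
\end{proof}

\begin{example}
With 25 arguments and 50 attacks, $q$ is about $1/12$. Then $\lambda\approx1.09$ for $k=3$, and $\lambda\approx0.70$ for $k=5$. The mean running times reported in \cite{LXH} for these two settings are about 30 seconds and 0.008 seconds. This agrees with the threshold, although instances so small cannot test an asymptotic statement.
\end{example}

Outside the sparse range, the semantics behave differently from one another.

\begin{corollary}\label{cor:sep}
\begin{enumerate}
\item[(a)] Let $q\in(0,1)$ be constant and $m\ge n^\eps$, as holds for every constant $k$. Then $p(E^{co})$ and $p(E^{gr})$ are computable in quasi-polynomial time w.o.p., while preferred semantics is hard.
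\item[(b)] Let $k=\lfloor n/2\rfloor$ and $n^{-1/2+\eps}\le q\le n^{-\eps}$. Then $I=\emptyset$ w.o.p., complete and preferred semantics are easy, and grounded semantics is hard.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:easy}(b) and~\ref{thm:hard}(b). In (b), $\Pr[I\ne\emptyset]\le m\le ne^{-2kq}=n^{-\omega(1)}$. Now apply Theorems~\ref{thm:easy}(a) and~\ref{thm:hard}(c).\qed
\end{proof}

By part (b), the fixed-parameter tractability in $|I|$ proved in \cite{LXH} does not extend to grounded semantics, even on random instances, unless $P^{\#P}=BPP$.

\section{Related work}

We know of no earlier average-case classification of extension probabilities. The closest results, and the sources of our methods, are the following.

\paragraph{Complexity of probabilistic argumentation}
The worst-case classification is due to Fazzinga, Flesca and Parisi \cite{FFP}. It was extended beyond independence in \cite{FFF}, and refined in terms of counting classes by Popescu and Wallner \cite{PW}, who also gave a tree-width algorithm for complete extensions. The factorization in Proposition~\ref{prop:lxh} and the parameter $|I|$ come from \cite{LXH}, and the last bound in Theorem~\ref{thm:easy}(b) is essentially their enumeration. Neither $|I|$ nor tree-width locates our threshold. For $k=0$ and $q=d/n$ with $1/2<d<1$, all three semantics are easy. Yet $|I|=n$, and the tree-width is linear with probability tending to one \cite{LLO}.

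\paragraph{Random argument graphs and random digraphs}
Gao \cite{Gao} proved thresholds for the existence of extensions in random classical argument graphs, and observed an easy--hard--easy pattern in solver running times. For a different counting problem, de Beaudrap \cite{dB} confined the difficult random instances to a band of densities. Corollary~\ref{cor:linear} establishes such a pattern for extension probabilities, with hardness against all polynomial-time algorithms inside the band. The value $\lambda=1$ is the threshold for a giant strong component \cite{Karp}, applied to $\sub{I}$. Finding subdivisions in sparse random graphs goes back to Ajtai, Koml\'os and Szemer\'edi \cite{AKS}, and joining branching trees is a standard device. The role of even cycles in Proposition~\ref{prop:gadget} is well known in argumentation \cite{DB}. Counting branches by their few positive answers, as in Proposition~\ref{prop:tree}, is in the spirit of Kleitman and Winston \cite{KW}.

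\paragraph{Average-case hardness of counting}
Section 5 adapts the argument of \cite{CPS}, which builds on Lipton's random self-reduction \cite{Lipton} and on the checking technique of Lund, Fortnow, Karloff and Nisan \cite{LFKN}. Gamarnik and K{\i}z{\i}lda\u{g} \cite{GK} applied that method, also with logarithmic precision, to the Sherrington--Kirkpatrick partition function. In those problems every interaction has its own random weight, so a worst-case instance is already a specialization of the polynomial. In a PrAG only the arguments have weights, and the hard instance must be found in the attack graph. This is the task of Section 4. Boix-Adser\`a, Brennan and Bresler \cite{BBB} obtained fine-grained average-case hardness for counting cliques in unweighted random hypergraphs.

\section{Conclusions and future work}

For complete and preferred semantics, we have determined where exact computation on random PrAGs is hard and where it takes polynomial or subexponential time, provided that $\lambda$ and $q$ stay away from $1$. On sparse graphs the two semantics share the threshold $(n-k)q(1-q)^{2k}=1$. Below it, characterizing subgraphs leaves a core of bounded expected size. Above it, no efficient method is correct on an inverse polynomial fraction of the instances unless $P^{\#P}=BPP$. On dense graphs, maximality keeps preferred semantics hard where complete and grounded semantics take quasi-polynomial time.

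Several questions remain. First, for grounded semantics with $kq>1/3$ we have algorithms and hardness results, but not the exact boundary. Second, we have not treated the critical case $\lambda\to1$, and we do not know whether the subexponential bounds are optimal. Third, the hardness proofs need exact answers and random probabilities with logarithmically many bits. They do not cover approximation, or the case in which all probabilities equal $1/2$. Finally, uncertain attacks make the set of remaining arguments itself uncertain, and call for a separate analysis.

\end{document}
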